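# LLM Evaluation in Polynomial Time: An Exact Error Formula for Low-Rank Score Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise evaluation of large language models (LLMs) can be modelled by a low-rank score tensor. Confidence intervals in this model need a number of votes only near-linear in the largest dimension, provided that an accurate initial estimator is supplied. For a tensor of order $m\ge3$ and side $d$, however, polynomial-time completion is believed to need $d^{m/2}$ observations in the worst case. We determine what happens for each limiting distribution of the tensor factors. For every sample-size exponent above one, outside a finite set, we give a variational formula for the limiting mean squared error. A polynomial-time algorithm attains it, and no estimator of degree $d^{c}$ in the votes does better. The error falls in steps at the half-integer powers of $d$. The formula shows that the worst case is exceptional. For generic factor distributions there is no computational gap at any order, even when all factors have mean zero. For some three-way tensors $d\log^2d$ binary votes suffice, while low-degree methods need $d^{3/2-o(1)}$ real-valued ratings. Letting the platform choose the matchups removes exactly the model mode from the thresholds. Whenever the formula is zero, we construct the entrywise-accurate initial estimator that the inference theory assumes.

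## 1. Introduction

Public LLM leaderboards are built from battles, in which two models answer the same prompt and a user votes for one of them (Chiang et al., 2024). Performance depends on the task, the language and the user group. Li, Simchi-Levi and Sun (2026a) therefore represent it by a tensor $T^\star\in\mathbb R^{d_1\times\cdots\times d_m}$ of low Tucker rank. Its first mode indexes models and its other modes index contexts. Model $a$ beats model $b$ in context $u$ with the Bradley–Terry–Luce (BTL) probability

$$
\frac1{1+\exp\{-(T^\star_{a,u}-T^\star_{b,u})\}}.
$$

They derive an efficiency bound and construct confidence intervals from $n$ battles, where $n$ need only exceed $\bar d=\max_jd_j$ by logarithmic factors.

Their intervals are conditional on an initial estimator whose entrywise error is $\sqrt{\bar d/n}$ up to logarithms. For matrices, the same authors later constructed one (Li, Simchi-Levi and Sun, 2026b). For tensors there is reason to doubt that one can be computed. Polynomial-time tensor completion is believed to require about $\sqrt{d_1\cdots d_m}$ observations (Barak and Moitra, 2016).

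That barrier concerns the hardest tensors, observed entry by entry. A platform faces one particular tensor. It sees a nonlinear function of two entries at a time, and it decides which models meet. We therefore ask:

*For a given score tensor and sampling design, how much can be learned from $n$ battles in polynomial time, and when does a near-linear sample suffice?*

The answer comes from the following picture. Suppose an algorithm has partial information about each model, task and user group. It can condition on this information in all positions of a battle, and then search for new structure in a few positions jointly. Searching $k$ positions of size $d$ costs about $d^{k/2}$ battles. The algorithm stalls when no affordable search reveals anything. We show that every state in which it can stall also obstructs all low-degree estimators, so the upper and lower bounds coincide.

### 1.1 Our contributions

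**An exact error formula.** We define a quantity $\mathcal E$ from the core, the limiting laws of the factor rows and the affordable sets of positions. Theorem 3.4 shows that no low-degree estimator has error below $\mathcal E$. Theorem 4.1 shows that a polynomial-time algorithm attains $\mathcal E$ without knowing the core, the laws or the ranks.

**When the gap is absent.** If all context factors are symmetric, the full $d^{m/2}$ barrier appears. On the other hand, suppose the model factors have a density. Then a gap requires a nontrivial polynomial identity among the odd moments of the context factors. A three-way tensor has no gap if some skill is rewarded in every context (Theorem 5.1). In this case votes can be polynomially more useful than ratings (Proposition 5.2).

**The value of matchmaking.** Sending part of the traffic to a small panel of models removes the model mode from every threshold. Among rules that do not look at the votes, none does better. For symmetric factors, a reduction from noisy XOR covers adaptive rules and all polynomial-time algorithms (Proposition 5.3).

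**The initial estimator.** When $\mathcal E=0$, we obtain entrywise error $\sqrt{\bar d\log^2\bar d/n}$ in polynomial time (Theorem 5.4).

Our lower bounds concern a restricted class of estimators or rest on a hardness assumption. They are not unconditional statements about polynomial time. The ranks are fixed, and the convergence to $\mathcal E$ is proved by compactness, without a rate.

### 1.2 Closely related literature

**Tensor completion.** The $d^{m/2}$ scale appears in Barak and Moitra (2016), Montanari and Sun (2018) and Xia and Yuan (2019). Our Gram-matrix step follows the last two. Ma and Xia (2024) study inference given an initial estimator. Near-linear samples are known to suffice with side information (Yu and Xi, 2022) or with designed sampling (Krishnamurthy and Singh, 2013; Luo et al., 2026). These works give worst-case thresholds or sufficient conditions. They do not identify the threshold or the limiting error for a given factor distribution.

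**Planted constraint satisfaction.** For Boolean planted problems, Feldman, Perkins and Vempala (2018) relate the threshold to the lowest order at which the constraint distribution carries signal. Kunisky (2024) treats detection in general block models through a similar marginal order. That order says when the first signal becomes visible. Estimation here also depends on what the first signal unlocks. Our lower bound uses the low-degree estimation framework of Schramm and Wein (2022), with a peeling argument familiar from Benabbas et al. (2012) and Kothari et al. (2017).

**Learning in stages.** Stagewise thresholds are known for multi-index regression under the name of leap complexity (Abbe, Boix-Adserà and Misiakiewicz, 2023; Damian, Lee and Bruna, 2025). There, partial knowledge is a subspace. Here it is a posterior distribution for each factor row. Our progress measure is the energy increment of Frieze and Kannan (1999).

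### 1.3 Organization

Section 2 sets up the model. Section 3 defines the error formula and states the lower bound. Section 4 gives the algorithm that attains it. Section 5 evaluates the formula and treats matchmaking and initialization. The proofs are in Appendices A–D.

## 2. Model setting

Write the Tucker decomposition as

$$
T^\star_{i_1,\dots,i_m}=\mathcal C^\star(x_{1,i_1},\dots,x_{m,i_m}),
$$

where $\mathcal C^\star$ is a multilinear form and $x_{j,i}\in\mathbb R^{r_j}$ is the $i$th factor row of mode $j$. Put $r=\max_jr_j$ and $L=\log\bar d$. Limits are taken as $\bar d\to\infty$, with $m$ and the ranks fixed. The constants $c,C$ do not depend on the dimensions or on $n$.

A battle $e=(e_0,e_1,\dots,e_m)$ has $m+1$ *slots*. Slots $0$ and $1$ hold the two models, and $u=(e_2,\dots,e_m)$ is the context. Both model slots refer to mode 1, so we set $d_0=d_1$ and $x_{0,i}=x_{1,i}$, and likewise for other quantities indexed by modes. The vote $Z$ is $+1$ if $e_0$ wins and $-1$ otherwise. Its mean is

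$$
M_e=\tanh\{(T^\star_{e_0,u}-T^\star_{e_1,u})/2\}.
$$

We allow $e_0=e_1$. Such a battle is a fair coin, which the statistician can simulate. For an array, $\|\cdot\|_2^2$ denotes the average of its squared entries. The loss is $\|\widehat M-M\|_2^2$.

To allow for uneven traffic, give each mode a known set $H_j\subset[d_j]$ of popular indices, of size $h_j\to\infty$.

**Assumption 2.1 (Design).** The observations $(e^\ell,Z_\ell)$, $\ell\le n$, are independent. The battles have a known law $\pi$ with $c_\pi\bar\pi\le\pi\le C_\pi\bar\pi$, where

$$
\bar\pi=\bigotimes_{s=0}^m\Big\{\tfrac12\mathrm{Unif}(H_s)+\tfrac12\mathrm{Unif}([d_s])\Big\}.
$$

The choice $H_j=[d_j]$ gives the overlap condition of Li, Simchi-Levi and Sun (2026a). For a set $S$ of slots, write $h_S=\prod_{s\in S}h_s$.

**Assumption 2.2 (Limiting shape).** All rows satisfy $|x_{j,i}|\le R$, and $\mathcal C^\star\to\mathcal C$. The empirical laws of the mode-$j$ rows over $[d_j]$ and over $H_j$ both converge weakly to a law $\mu_j$.

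We call $(\mathcal C,\mu_1,\dots,\mu_m)$ the *shape*. When $H_j=[d_j]$, every sequence of bounded incoherent tensors of fixed rank has a subsequence with a shape. To see this, take the rows of $\sqrt{d_j}U_j$, where $U_j$ is the orthonormal factor, and use compactness. For smaller $H_j$, the assumption also says that the popular indices are representative.

The *random instance* of a shape has $\mathcal C^\star=\mathcal C$ and independent rows $x_{j,i}\sim\mu_j$, drawn independently of the battles.

Define $v(x_2,\dots,x_m)\in\mathbb R^{r_1}$ by $\mathcal C(x,x_2,\dots,x_m)=\langle x,v\rangle$. The limiting mean vote is

$$
f(x_0,\dots,x_m)=\tanh\{\langle x_0-x_1,v(x_2,\dots,x_m)\rangle/2\}.
$$

**Example 2.3 (General ability and a specialty).** Let

$$
T^\star_{a,u}=g_a+\xi_a\,\omega_{2,u_2}\cdots\omega_{m,u_m},
$$

where $(g_a,\xi_a)$ is uniform on $[-\sqrt3,\sqrt3]^2$ and the $\omega_{j,i}$ are uniform signs. The ability $g_a$ helps everywhere. The specialty $\xi_a$ helps or hurts according to an interaction of the context variables. The factor rows are $(g_a,\xi_a)$ and $(1,\omega_{j,i})$.

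For every shape, $n\gg\bar d$ battles give vanishing error if computation is ignored. Indeed, the parameter set has a $\delta$-net of logarithmic size $O(\bar d\log(1/\delta))$, and least squares over this net succeeds by Hoeffding's inequality. The errors studied below are therefore purely computational.

## 3. Computational limits: side information, stability, and the error bound

### 3.1 Stable side information

A *splitting* is a tuple $\Lambda=(\Lambda_1,\dots,\Lambda_m)$. Here $\Lambda_j$ is the law of a random probability measure $\rho$ on the ball of radius $R$ in $\mathbb R^{r_j}$, with $\mathbb E\rho=\mu_j$. One should think of $\rho$ as the posterior of a factor row given some side information about that row.

Draw $\rho_s\sim\Lambda_s$ and then $x_s\sim\rho_s$, independently over the slots. For a set $S$ of slots, define

$$
f(x_S,\rho_{-S})=\int f(x)\prod_{s\notin S}\rho_s(dx_s),
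\qquad
\Phi_S(\Lambda)=\mathbb E f(x_S,\rho_{-S})^2 .
$$

Write $f(\rho)$ for the case $S=\varnothing$. These functions are conditional expectations of $f(x)$. Hence $\Phi_S$ increases with $S$, and

$$
\Phi_S-\Phi_\varnothing=\mathbb E\{f(x_S,\rho_{-S})-f(\rho)\}^2. \tag{3.1}
$$

This is the gain in predicting a vote from learning the rows in the slots $S$ exactly.

A family $\mathcal S$ of sets of slots is *admissible* if it is closed under taking subsets, contains all sets of size two, and is invariant under exchanging slots $0$ and $1$. It represents the searches that the sample can afford. We also write

$$
\mathcal S^+=\{S:S\setminus\{0,1\}\in\mathcal S\}
$$

for the family in which the model slots cost nothing.

**Definition 3.1.** A splitting is *$\mathcal S$-stable* if $\Phi_S=\Phi_\varnothing$ for all $S\in\mathcal S$. The error bound is

$$
\boxed{\ \mathcal E(\mathcal S)=\max\big\{\mathbb Ef^2-\Phi_\varnothing(\Lambda):\ \Lambda\text{ is }\mathcal S\text{-stable}\big\}.\ }
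$$

It is the largest prediction error that stable side information can leave.

**Lemma 3.2.**

1. Each $\Phi_S$ is jointly continuous under uniform convergence of $f$ and weak convergence of $\Lambda$. The maximum in Definition 3.1 is attained.
2. If $\Lambda$ is $\mathcal S$-stable and $S\in\mathcal S$, then $f(x_S,\rho_{-S})=f(\rho)$ whenever $\rho_s\in\operatorname{supp}\Lambda_s$ for all $s$ and $x_s\in\operatorname{supp}\rho_s$ for $s\in S$.

**Remark 3.3 (Computing the bound).** For finitely supported laws, the maximizer can be found in finitely many steps. Start with one class of atoms in each mode. Separate two atoms if exchanging them in a slot of some $S\in\mathcal S$ can change $f(x_S,\rho_{-S})$, where each $\rho_s$ is $\mu_s$ conditioned on a current class. Repeat until nothing changes. The final classes define a stable splitting.

To see that it is the maximizer, take any stable splitting. If each of its posteriors lies within a current class, then the class-conditional laws are mixtures of its posteriors. By Lemma 3.2, two atoms of one posterior are then not separated. By induction, every stable splitting reveals the final classes and so leaves no more error.

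### 3.2 The lower bound

An estimator has *degree at most $D$* if each $\widehat M_e$ is a sum of functions, each depending on at most $D$ of the votes. These functions may depend arbitrarily on the shape and on the entire list of battles $e^1,\dots,e^n$. The class includes every polynomial of degree $D$ in the tables of wins and losses. Polynomials of logarithmic degree are the usual proxy for spectral and message-passing methods (Schramm and Wein, 2022).

**Theorem 3.4 (Low-degree lower bound).** Consider the random instance of any shape under Assumption 2.1. Let $\mathcal S$ be admissible, let $\epsilon>0$, and suppose that

$$
n\le\bar d^{-\epsilon}\sqrt{h_S}\qquad\text{for every }S\notin\mathcal S. \tag{3.2}
$$

Then every estimator of degree at most $\bar d^{\epsilon/(m+2)}$ satisfies

$$
\mathbb E\|\widehat M-M\|_2^2\ge\mathcal E(\mathcal S)-o(1).
$$

If $\mathcal S=\mathcal S^+$, the conclusion persists when the model pairs are chosen by any rule that uses the list of contexts and the model factors, but not the votes.

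## 4. Spectral refinement and upper bound analysis

### 4.1 The estimator

The algorithm maintains an index set $I_s\subset[d_s]$ and a partition $\mathcal P_s$ of it for every slot. Each $I_s$ is either $H_s$ or $[d_s]$. By Assumption 2.1, rejection sampling turns a constant fraction of the observations into battles that are uniform on $\prod_sI_s$.

Put $\theta=(\log L)^{-1/3}$ and $J=\lceil1/\theta\rceil$. We use $O(J)$ independent batches, each containing $n'\asymp\theta n$ such battles.

The basic routine, $\mathrm{Split}(S,s)$ for $s\in S$, partitions $I_s$ as follows. The *label* $w(e)$ of a battle lists its indices in the slots $S\setminus\{s\}$ and its cells in the slots outside $S$. Let $W$ be the number of labels, $p_w$ the probability of label $w$, and $k=|I_s|$. From two fresh batches $b=1,2$, form the $k\times W$ matrices

$$
A^{(b)}_{i,w}=\frac{k\,\mathbf 1\{p_w\ge\theta/W\}}{n'\sqrt{p_w}}
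\sum_{\ell\in\text{batch }b}Z_\ell\,\mathbf 1\{e^\ell_s=i,\ w(e^\ell)=w\}.
$$

Compute the $J$ leading singular values $\lambda_l$ and left singular vectors $u_l$ of $\widehat G=A^{(1)}A^{(2)\top}$, or all of them if $k<J$. Clip the entries of each $\lambda_lu_l/\sqrt k$ to $[-1,1]$ and round them to multiples of $\theta^2$. Two indices share a cell if all their rounded values agree.

> **Algorithm 1 (Spectral refinement).**
>
> 1. Set $I_s=H_s$ and let every $\mathcal P_s$ have one cell.
> 2. Repeat $J$ times. Using the current partitions, run $\mathrm{Split}(S,s)$ for all $S\in\mathcal S$ and $s\in S$. Then refine the partition of each mode by all the outputs for that mode. Slots $0$ and $1$ share one partition in this step.
> 3. For $s=0,\dots,m$ in turn, set $I_s=[d_s]$ and $\mathcal P_s=\mathrm{Split}(\{s\},s)$.
> 4. On each product of cells, let $\widehat M$ be the average vote in a fresh batch, or zero if there is no vote.

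### 4.2 Main error bound

**Theorem 4.1 (Polynomial-time upper bound).** Suppose Assumptions 2.1 and 2.2 hold, $\mathcal S$ is admissible, and

$$
n\gtrsim L^2\max\Big\{\bar d,\ \max_{S\in\mathcal S}\sqrt{h_S}\Big\}. \tag{4.1}
$$

Algorithm 1 runs in polynomial time. For large $\bar d$, with probability at least $1-\bar d^{-2}$,

$$
\|\widehat M-M\|_2^2\le\mathcal E(\mathcal S)+o(1).
$$

This theorem concerns deterministic tensors. For the random instance, the empirical laws converge in probability. Conditioning on the rows along almost surely convergent subsequences gives the same bound for the expected loss, since the loss is bounded. Together with Theorem 3.4, this proves our main result.

**Theorem 4.2 (Exact error).** Consider the random instance of any shape under Assumption 2.1. Let $h_j=\bar d^{\gamma_j+o(1)}$ and $n=\bar d^{\alpha+o(1)}$ with $\alpha>1$. Suppose that $2\alpha\ne\sum_{s\in S}\gamma_s$ for every set $S$ of slots, and put

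$$
\mathcal S_\alpha=\Big\{S:\sum_{s\in S}\gamma_s<2\alpha\Big\}.
$$

Then Algorithm 1 has expected loss at most $\mathcal E(\mathcal S_\alpha)+o(1)$. For some $c>0$, every estimator of degree at most $\bar d^{\,c}$ has expected loss at least $\mathcal E(\mathcal S_\alpha)-o(1)$.

In the *balanced case* $h_j=d_j=d$, let $\mathcal E_k$ be the bound for the family of all sets of at most $k$ slots. For $k\ge2$, the error is $\mathcal E_k$ throughout the range $k/2<\alpha<(k+1)/2$.

### 4.3 Proof outline

A partition of the indices defines a splitting, whose posteriors are the empirical laws of the rows in its cells. One round of Step 2 raises $\Phi_\varnothing$ to nearly the previous value of $\max_{S\in\mathcal S}\Phi_S$. Since $0\le\Phi_\varnothing\le1$, some round begins at a nearly stable splitting. By compactness, its prediction error is at most $\mathcal E+o(1)$.

For the lower bound, reveal the side information of a maximizing stable splitting. Under (3.2), every small collection of battles that includes the target has a member that meets the others only in an affordable set of slots. Stability lets us integrate that member out. Repeating this shows that no small set of votes changes the conditional mean of the target.

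Allowing arbitrary posteriors in Definition 3.1 is what makes the two arguments meet. Limits of data-dependent partitions need not be partitions of the factor space, but they are always splittings. Every splitting, in turn, can be revealed in the lower bound.

## 5. Consequences and extensions

Call a shape *nondegenerate* if $\mu_1$ has mean zero, every $\mu_j$ has identity second-moment matrix, and every unfolding $\mathcal C_{(j)}$ has full row rank. These are the limiting forms of the usual centering, orthonormality and signal-strength conditions.

### 5.1 Which tensors have a gap

**Theorem 5.1.** Fix a nondegenerate shape and an admissible family $\mathcal S$.

1. **(Universal threshold.)** If $\{1,\dots,m\}\in\mathcal S$, then $\mathcal E(\mathcal S)=0$.
2. **(Symmetric contexts.)** Let $K\subset\{2,\dots,m\}$, and suppose $\mu_j$ is invariant under $x\mapsto-x$ for each $j\in K$. If $\{1\}\cup K\notin\mathcal S$, then $\mathcal E(\mathcal S)=\mathbb Ef^2$, the error of the zero estimator.

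For the next two parts, suppose that $\operatorname{supp}\mu_1$ has positive Lebesgue measure.

3. **(A commonly rewarded skill.)** If some $g\in\mathbb R^{r_1}$ satisfies $\langle g,v\rangle>0$ almost surely, then $\mathcal E(\mathcal S)=\mathcal E(\mathcal S^+)$. For $m=3$, this value is zero.
4. **(Generic contexts.)** There is a nonzero polynomial $P$, depending only on $\mathcal C$, in the moments of $\mu_2,\dots,\mu_m$ of degrees $3,5,\dots,4r+3$ such that $P\ne0$ implies $\mathcal E(\mathcal S)=0$.

The smallest admissible family satisfies (4.1) with $n\asymp\bar dL^2$. Part 4 therefore gives consistency at a near-linear sample size for every order $m$. It does not rely on nonzero means.

Part 2 includes uniform and symmetrically truncated Gaussian factors. The hardness of such laws is fragile. Multiply a density by $1+q$, where $q$ is a small polynomial orthogonal to all polynomials of degree at most two. This preserves the first two moments. Since the Gram matrix of the monomials is invertible, the moments in part 4 then range over an open set. Thus arbitrarily small perturbations of the context laws give $P\ne0$. The dimension needed to see the benefit may grow as the perturbation shrinks.

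Part 3 uses the fact that a battle involves two models. The nonlinear link makes their pooled win rate reveal skills whose average value is zero.

**Proposition 5.2 (Votes can beat ratings).** Take Example 2.3 in the balanced case with $m\ge3$. Let $(\Delta g,\Delta\xi)$ be the difference of two independent model rows.

1. We have $\mathcal E_k=0$ for $k\ge m-1$. For $2\le k<m-1$,
$$
\mathcal E_k=\frac14\,\mathbb E\Big\{\tanh\frac{\Delta g+\Delta\xi}2-\tanh\frac{\Delta g-\Delta\xi}2\Big\}^2 .
$$
2. Suppose instead that $n\le d^{m/2-\epsilon}$ uniformly sampled entries of $T^\star$ are observed with independent Gaussian noise. Every estimator of degree at most $d^{\epsilon/(m+2)}$ in these observations has $\mathbb E\|\widehat T-T^\star\|_2^2\ge1-o(1)$.

For $m=3$, this separates $d\log^2d$ binary votes from $d^{3/2-\epsilon}$ real-valued ratings of the same tensor.

### 5.2 Choosing the matchups

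Users supply the contexts, but the platform selects the models. It can take $H_1$ to be a random panel of $\min\{d_1,\lceil L\rceil\}$ models. This panel is representative with probability tending to one. In Theorem 4.2 the choice sets $\gamma_0=\gamma_1=0$, so it replaces $\mathcal S_\alpha$ by $\mathcal S_\alpha^+$. By the last sentence of Theorem 3.4, no rule that ignores the votes gives low-degree estimators a smaller error.

In particular, Theorem 5.1(1) shows that a panel makes every nondegenerate three-way tensor consistently estimable from $\bar dL^3$ battles. In the balanced case, it lowers the worst-case exponent from $m/2$ to $\max\{1,(m-1)/2\}$.

For symmetric factors, these exponents are also supported by a reduction. In *noisy XOR* on a set $K$ of modes, each index has a hidden uniform sign $\omega_{j,i}$. A sample consists of uniform indices $(i_j)_{j\in K}$ and a sign with mean $\beta\prod_{j\in K}\omega_{j,i_j}$, where $0<\beta<1$ is fixed. The task is to distinguish these samples from samples with independent uniform signs. For $|K|\ge3$, this is conjectured to be impossible in polynomial time with $d^{|K|/2-\epsilon}$ samples; see Feldman, Perkins and Vempala (2018).

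**Proposition 5.3.** Consider the balanced random instance with uniform contexts. Suppose $\mu_j$ is symmetric for all $j$ in a nonempty set $K\subset\{2,\dots,m\}$, and put $\beta=\sup|f|$. Suppose a polynomial-time procedure uses $n\to\infty$ battles and has expected loss at most $\mathbb Ef^2-\delta$, for a fixed $\delta>0$.

1. Noisy XOR on $K$ can be distinguished in polynomial time from $n+1$ samples, with advantage at least $\delta/4-o(1)$. This holds even if the procedure chooses its matchups adaptively.
2. If the matchups are uniform and $\mu_1$ is also symmetric, the same holds for noisy XOR on $\{1\}\cup K$, with $3n$ samples.

### 5.3 The initial estimator for inference

**Theorem 5.4 (Entrywise accuracy).** Suppose the conditions of Theorem 4.1 hold, the shape is nondegenerate, $\mathcal E(\mathcal S)=0$ and $n\le\bar d^{O(1)}$. Normalize the factors by

$$
\sum_ix_{1,i}=0,\qquad \frac1{d_j}\sum_ix_{j,i}x_{j,i}^\top=I.
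$$

Assume that the ranks, $R$ and a constant bound $B\ge\|T^\star\|_\infty$ are known. Let $P_j$ be the projector onto the mode-$j$ factor space.

There is a polynomial-time estimator $\widehat T$, centered in mode 1 and of Tucker rank $(r_1,\dots,r_m)$, whose factor projectors are $\widehat P_j$, such that

$$
\|\widehat T-T^\star\|_\infty+\max_jd_j\|\widehat P_j-P_j\|_\infty\le C\sqrt{\frac{\bar d\log^2\bar d}{n}}
$$

with probability at least $1-\bar d^{-1}$ for large $\bar d$. Here $\|\cdot\|_\infty$ is the largest absolute entry. The estimator satisfies Assumption 4.1 of Li, Simchi-Levi and Sun (2026a).

The initialization required by their inference theory is thus available at a near-linear sample size for the generic shapes of Theorem 5.1(4). When $\mathcal E>0$, Theorem 3.4 shows that low-degree methods cannot even estimate the win probabilities consistently.

## Appendix A. Proofs for Section 3

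### A.1 Proof of Lemma 3.2

The probability measures on a compact ball form a compact space under weak convergence, and so do their laws. The quantity $\int f(x_S,\rho_{-S})^2\prod_{s\in S}\rho_s(dx_s)$ is the integral of $f(x_S,x_{-S})f(x_S,x'_{-S})$ against a product of the measures $\rho_s$. It is therefore continuous in $\rho$ and uniformly Lipschitz in $f$. This proves the continuity of $\Phi_S$.

The constraint $\mathbb E\rho=\mu_j$ is closed, so the stable splittings form a compact set. This set contains the splitting into point masses. The maximum is therefore attained.

For part 2, the function

$$
\rho\mapsto\int\{f(x_S,\rho_{-S})-f(\rho)\}^2\prod_{s\in S}\rho_s(dx_s)
$$

is continuous and nonnegative, and has mean zero by (3.1). It vanishes on $\prod_s\operatorname{supp}\Lambda_s$. Its integrand is continuous in $x_S$, and so vanishes on $\prod_{s\in S}\operatorname{supp}\rho_s$. ∎

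### A.2 A peeling lemma

We state the lemma for general observations. Let vertices carry independent latent variables. Let $e^0,\dots,e^n$ be fixed edges, each of which places distinct vertices in its slots. Given the latent variables, the observations $Y_1,\dots,Y_n$ are independent, and the law of $Y_\ell$ depends only on the variables on $e^\ell$. The target $\psi$ is a bounded function of the variables on $e^0$.

For a set $\mathcal A$ of edge numbers and $\ell\in\mathcal A$, let $S_\ell(\mathcal A)$ be the set of slots of $e^\ell$ whose vertex lies on another edge of $\mathcal A$. Call $\mathcal A$ a *knot* if $0\in\mathcal A$ and $S_\ell(\mathcal A)\notin\mathcal S$ for every $\ell\in\mathcal A$.

**Lemma A.1.** Suppose that, for every $S\in\mathcal S$:

- each $Y_\ell$ is independent of the variables in the slots $S$ of $e^\ell$;
- the conditional mean of $\psi$ given the variables in the slots $S$ of $e^0$ is constant.

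If there is no knot of size at most $D+1$, then every estimator $\widehat\psi$ of degree at most $D$, with square-integrable summands, satisfies $\mathbb E(\widehat\psi-\psi)^2\ge\operatorname{Var}\psi$.

*Proof.* Put $\phi_0=\psi-\mathbb E\psi$. For bounded functions $q_\ell$, let $\phi_\ell$ be the conditional mean of $q_\ell(Y_\ell)$ given the latent variables. We claim that

$$
\mathbb E\prod_{\ell\in\mathcal A}\phi_\ell=0\qquad\text{whenever }0\in\mathcal A\text{ and }|\mathcal A|\le D+1.
$$

Since $\mathcal A$ is not a knot, some $\ell\in\mathcal A$ has $S_\ell(\mathcal A)\in\mathcal S$. Integrate the variables that occur only on $e^\ell$. By hypothesis, this replaces $\phi_\ell$ by the constant $\mathbb E\phi_\ell$. If $\ell=0$, that constant is zero. Otherwise the claim follows by induction, applied to $\mathcal A\setminus\{\ell\}$.

Thus $\phi_0$ is orthogonal to all products of bounded functions of at most $D$ observations. By density it is orthogonal to every square-integrable function of at most $D$ observations, and hence to $\widehat\psi-\mathbb E\psi$. Pythagoras' identity finishes the proof. ∎

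### A.3 Proof of Theorem 3.4

Take a maximizing stable splitting. Generate each row by drawing $\rho_{j,i}\sim\Lambda_j$ and then $x_{j,i}\sim\rho_{j,i}$. This produces the random instance. Draw a uniform target battle $e^0$, and put $\psi=M_{e^0}$.

Condition on all the posteriors and all the battles. The rows remain independent. Votes in self-battles are independent fair coins, so we condition on them and discard those edges. Suppose $e^0$ is not a self-battle. The law of a binary vote is determined by its mean, so Lemma 3.2 gives both hypotheses of Lemma A.1.

It remains to exclude small knots. Write $q=m+1$. A knot has $t+1$ edges for some $t\ge1$, and there are at most $n^t$ choices of these edges. There are at most $\{q(t+1)\}^{q(t+1)}$ ways to partition their slot positions according to which positions hold the same vertex.

Under $\bar\pi$, the positions are independent and every atom in mode $j$ has mass at most $1/h_j$. The same holds for the target. So $b\ge2$ given positions in mode $j$ coincide with probability at most $h_j^{-(b-1)}\le h_j^{-b/2}$. Under $\pi$, a knot pattern therefore has probability at most

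$$
C_\pi^t\prod_{\ell\in\mathcal A}h_{S_\ell(\mathcal A)}^{-1/2}\le C_\pi^t(n\bar d^{\epsilon})^{-(t+1)},
$$

by (3.2). The probability that a knot of size at most $D+1$ exists is at most

$$
\frac1n\sum_{t=1}^{D}\Big[C_\pi\{q(D+1)\}^{q}\bar d^{-\epsilon}\Big]^{t+1}=o(1)
$$

for $D=\lfloor\bar d^{\epsilon/(m+2)}\rfloor$.

The target is a self-battle with probability $1/d_1=o(1)$. For any other target, the mean over the posteriors of its conditional variance is $\mathcal E(\mathcal S)$. Averaging Lemma A.1 proves the bound.

Finally, suppose $\mathcal S=\mathcal S^+$. Then $\Phi_{S\cup\{0,1\}}=\Phi_\varnothing$ for all $S\in\mathcal S$. Replacing $\Lambda_1$ by the splitting into point masses therefore preserves both stability and the error. Condition also on the model rows and the chosen pairs. This does not alter the conditional law of the context rows. The same argument now applies with the context slots alone. ∎

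## Appendix B. Proof of Theorem 4.1

"With high probability" means with failure probability at most $\bar d^{-10}$, conditionally on the earlier batches. We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $X_\ell$ be independent matrices of dimensions at most $\bar d^{O(1)}$, with

$$
\|X_\ell\|\le b,\qquad
\Big\|\sum_\ell\mathbb EX_\ell X_\ell^\top\Big\|\vee\Big\|\sum_\ell\mathbb EX_\ell^\top X_\ell\Big\|\le V.
$$

Then $\|\sum_\ell(X_\ell-\mathbb EX_\ell)\|\le C(\sqrt{VL}+bL)$ with high probability. Here $\|\cdot\|$ is the operator norm. Rejection sampling fills all the batches with high probability, by a binomial tail bound.

Each call of Split returns at most $(3/\theta^2)^J$ cells. The number of cells at any time is thus at most $\exp\{C\theta^{-2}\log(1/\theta)\}=L^{o(1)}$. By (4.1), every call has

$$
\kappa_1:=\frac{kL}{n'}\le L^{-1+o(1)},\qquad
\kappa_2:=\frac{kWL^2}{n'^2}\le L^{-2+o(1)}. \tag{B.1}
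$$

All the matrices have polynomial size, which gives the running time.

### B.1 The Gram matrix

Fix a call $\mathrm{Split}(S,s)$. For $e$ uniform on $\prod_tI_t$, let

$$
N(i,w)=\mathbb E\{M_e\mid e_s=i,\ w(e)=w\}.
$$

The matrix $A=\mathbb EA^{(b)}$ has entries $\sqrt{p_w}N(i,w)\mathbf 1\{p_w\ge\theta/W\}$. Hence $G=AA^\top$ is positive semidefinite, has entries in $[-1,1]$, and has trace at most $k$.

**Lemma B.1.** With probability at least $1-C\bar d^{-10}$, $\|\widehat G-G\|\le\theta^2k$.

*Proof.* Write

$$
\widehat G-G=(A^{(1)}-A)A^\top+A^{(1)}(A^{(2)}-A)^\top .
$$

A battle in the first batch contributes to $A^{(1)}A^\top$ a single row, whose entries are bounded by $k/n'$. So Bernstein's inequality applies with $b=k^{3/2}/n'$ and $V=k^3/n'$. The first term has norm at most $Ck\sqrt{\kappa_1}$.

The summands of $A^{(1)}$ have $b=(k/n')\sqrt{W/\theta}$ and $V=k(W+k)/n'$. Since $\|A\|^2\le k$ and $\kappa_1\le\theta$,

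$$
\|A^{(1)}\|^2\le C(k+kWL/n').
$$

Also, with high probability, every label $w$ occurs at most $C(n'p_w+L)$ times in the first batch. Column $w$ of $A^{(1)}$ then has norm at most $Ck(n'p_w+L)/(n'\sqrt{p_w})$.

Condition on these events. A battle in the second batch with label $w$ contributes to $A^{(1)}A^{(2)\top}$ a single column, equal to $\pm k/(n'\sqrt{p_w})$ times column $w$ of $A^{(1)}$. The two variance matrices are

$$
\frac{k^2}{n'}A^{(1)}A^{(1)\top}\qquad\text{and}\qquad\frac{k}{n'}\|A^{(1)}\|_F^2\,I .
$$

Both have norm at most $k^2\|A^{(1)}\|^2/n'$. Thus

$$
VL\le Ck^2(\kappa_1+\kappa_2),\qquad bL\le Ck(\kappa_1+\kappa_2/\theta).
$$

By (B.1), $\|\widehat G-G\|\le kL^{-1/2+o(1)}\le\theta^2k$. ∎

### B.2 One call of Split

Regard $N$ as a function of $e$. Let $\Pi$ average over slot $s$ within the cells of the returned partition, or of any refinement of it.

**Lemma B.2.** On the event of Lemma B.1, $\|N-\Pi N\|_2^2\le\zeta$, where $\zeta=C\theta^{2/(r+2)}\to0$.

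*Proof.* Let $v_l$ be the right singular vector paired with $u_l$. Then $\lambda_lu_l=\widehat Gv_l$ and $\|Gv_l\|_\infty\le\sqrt k$. Hence $\lambda_lu_l/\sqrt k$ is within Euclidean distance $\theta^2\sqrt k$ of the cube $[-1,1]^k$. Rounding moves its clipped version by at most $\theta^2\sqrt k$. The rounded vector is constant on cells, so

$$
|(I-\Pi)\lambda_lu_l|\le2\theta^2k\qquad(l\le J).
$$

The trace bound and Weyl's inequality give $\lambda_{J+1}\le k/J+\theta^2k\le2\theta k$. Since $J\le2/\theta$, it follows that $\|(I-\Pi)\widehat G\|\le6\theta k$. Therefore

$$
\|(I-\Pi)A\|^2=\|(I-\Pi)G(I-\Pi)\|\le7\theta k.
$$

The mean vote is Lipschitz in each factor row. Thus rows $i$ and $i'$ of $A$ differ by at most $C|x_{s,i}-x_{s,i'}|$ in Euclidean norm. Cover the ball by $(C/\delta)^r$ sets of diameter $\delta$. This shows that $A$ is within Frobenius distance $C\delta\sqrt k$ of a matrix of rank at most $(C/\delta)^r$. The same holds for $(I-\Pi)A$. Separating its leading singular values from the rest gives

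$$
k^{-1}\|(I-\Pi)A\|_F^2\le7\theta(C/\delta)^r+C\delta^2 .
$$

Take $\delta=\theta^{1/(r+2)}$. The left side is the contribution of the retained labels to $\|N-\Pi N\|_2^2$. The other labels have total probability at most $\theta$, and so contribute at most $\theta$. ∎

### B.3 Reaching a stable splitting

Work on the event that Lemma B.1 holds for all $O(J)$ calls. A tuple of partitions $\mathcal P$ defines a splitting of the empirical laws: choose a uniform index, and let $\rho$ be the empirical law of the rows in its cell. Using the core $\mathcal C^\star$ in place of $\mathcal C$, we have

$$
\Phi_S(\mathcal P)=\big\|\mathbb E(M_e\mid e_S,\text{ the cells of }e)\big\|_2^2 .
$$

Let one round of Step 2 change $\mathcal P$ to $\mathcal P'$, and fix $S\in\mathcal S$. Let $N$ be the conditional expectation above, and let $\Pi_s$ average within the cells of $\mathcal P'_s$. These projections commute, so Lemma B.2 gives

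$$
\Big\|N-\prod_{s\in S}\Pi_sN\Big\|_2^2\le\sum_{s\in S}\|N-\Pi_sN\|_2^2\le(m+1)\zeta.
$$

The function $\prod_{s\in S}\Pi_sN$ is the conditional expectation of $M_e$ given a coarsening of the cells of $\mathcal P'$. Consequently,

$$
\Phi_\varnothing(\mathcal P')\ge\Phi_S(\mathcal P)-(m+1)\zeta .
$$

The values of $\Phi_\varnothing$ are nondecreasing over the rounds and lie in $[0,1]$. Some round thus has an increment of at most $1/J$. At the start of that round,

$$
\max_{S\in\mathcal S}\{\Phi_S(\mathcal P)-\Phi_\varnothing(\mathcal P)\}\le\theta+(m+1)\zeta. \tag{B.2}
$$

We claim that, uniformly over partitions satisfying (B.2),

$$
\Phi_\varnothing(\mathcal P)\ge\mathbb Ef^2-\mathcal E(\mathcal S)-o(1). \tag{B.3}
$$

Otherwise there is a sequence of such partitions that violates (B.3) by a fixed amount. Their splittings converge along a subsequence. By Assumption 2.2, the limit is a splitting of $(\mu_j)$. By (B.2) and Lemma 3.2, it is stable and leaves an error larger than $\mathcal E(\mathcal S)$. This is a contradiction. Later rounds only increase $\Phi_\varnothing$, so (B.3) holds at the end of Step 2.

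### B.4 Extending to all indices

Consider the update of slot $s$ in Step 3. Before the update, $\Phi_\varnothing\le\Phi_{\{s\}}$. The latter is the average over $i\in H_s$ of $\varphi(x_{s,i})$, where $\varphi(x)=\mathbb Ef(x,\rho_{-s})^2$ is computed from the other slots' partitions and the core $\mathcal C^\star$.

The function $\varphi$ is bounded and Lipschitz, with constants that do not depend on the partitions. By Assumption 2.2, its averages over $H_s$ and $[d_s]$ differ by $o(1)$, uniformly. By Lemma B.2, the new $\Phi_\varnothing$ is at least the average over $[d_s]$ minus $\zeta$. Hence (B.3) survives all $m+1$ updates.

Let $M^{\mathcal P}$ be the final array of block means. Since $\|M\|_2^2\to\mathbb Ef^2$,

$$
\|M-M^{\mathcal P}\|_2^2=\|M\|_2^2-\Phi_\varnothing(\mathcal P)\le\mathcal E(\mathcal S)+o(1).
$$

There are $L^{o(1)}$ blocks. Those of probability less than $n'^{-1/2}$ have total probability $o(1)$. With high probability, each of the others receives at least $\sqrt{n'}/2$ votes. Hoeffding's inequality then gives $\|\widehat M-M^{\mathcal P}\|_2=o(1)$. A union bound over the $O(J)$ events completes the proof. ∎

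## Appendix C. Proofs for Sections 5.1 and 5.2

### C.1 Proof of Theorem 5.1

*Part 1.* Take a stable splitting, posteriors $\rho_s$ in its supports, and context rows in the supports of these posteriors. By Lemma 3.2,

$$
\int\tanh\{\langle x_0-x_1,v\rangle/2\}\,\rho_0(dx_0)=f(\rho)\qquad\text{for all }x_1\in\operatorname{supp}\rho_1 .
$$

The left side is strictly decreasing in $\langle x_1,v\rangle$. So $\langle\cdot,v\rangle$ is constant on $\operatorname{supp}\rho_1$. This holds for every member of $\operatorname{supp}\Lambda_1$, including $\rho_0$. The integrand therefore equals $f(\rho)$ throughout the supports, and the error is zero.

*Part 2.* Use the splitting $\rho_j\equiv\mu_j$, which reveals nothing. A set $S\in\mathcal S$ either omits a slot of $K$ or omits both model slots. In the first case $f(x_S,\mu_{-S})=0$, because $f$ is odd in the omitted row. In the second case it is zero because $f$ changes sign when the models are exchanged. The splitting is stable and has $\Phi_\varnothing=0$.

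For parts 3 and 4, define the pooled mean vote

$$
F(z)=\mathbb E\tanh(\langle z,v\rangle/2).
$$

It is real analytic, since $v$ is bounded. All odd Taylor coefficients of $\tanh$ are nonzero. The derivatives of $F$ at zero therefore give the odd moments of $v$, as in Fox et al. (2012).

**Lemma C.1.** Suppose that $\operatorname{supp}\mu_1$ has positive Lebesgue measure, and that the directional derivative $\partial_pF$ is not identically zero for any $p\ne0$. Then, in every stable splitting, each member of $\operatorname{supp}\Lambda_1$ is a point mass.

*Proof.* Let $x,x'$ lie in the support of such a posterior. Apply Lemma 3.2 to $S=\{0,1\}$ and average over the context posteriors. This gives $F(x-y)=F(x'-y)$ for $\mu_1$-almost every $y$. By continuity the identity holds on $\operatorname{supp}\mu_1$, and by analyticity it holds everywhere.

Thus, with $p=x-x'$, the function $t\mapsto F(z+tp)$ has period one for every $z$. It also converges as $t\to\infty$, by dominated convergence. Hence it is constant, so $\partial_pF\equiv0$ and $p=0$. ∎

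*Part 3.* If $\partial_pF\equiv0$, then

$$
0=D^3F(0)[p,p,g]=-\tfrac14\,\mathbb E\{\langle p,v\rangle^2\langle g,v\rangle\}.
$$

So $\langle p,v\rangle=0$ almost surely. Nondegeneracy gives $\mathbb E\langle p,v\rangle^2=|\mathcal C_{(1)}^\top p|^2$, and hence $p=0$.

By Lemma C.1, a stable splitting reveals the model rows. Adding model slots to $S$ then leaves $\Phi_S$ unchanged, so $\mathcal S$-stability and $\mathcal S^+$-stability coincide. If $m=3$, then $\{2,3\}\in\mathcal S$. The set of all slots belongs to $\mathcal S^+$, and the error is zero.

*Part 4.* Let $\mathcal V_k=\prod_{j\ge2}\mathrm{Sym}^k(\mathbb R^{r_j})$ be the vector space containing the $k$th moment tensors of the context laws. Let $\mathcal V$ be the product of these spaces over the $2r+1$ degrees $k=3,5,\dots,4r+3$. Consider the following two conditions, each imposed for all these $k$:

$$
\mathbb E\langle p,v\rangle^k=0\qquad\text{for some }p\ne0, \tag{C.1}
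$$

$$
\mathbb E\,v(y,x_{-j})^{\otimes k}=\mathbb E\,v(y',x_{-j})^{\otimes k}\qquad\text{for some }j\ge2\text{ and }y\ne y'. \tag{C.2}
$$

Here $p$, or $(j,y,y')$, is the same for all $k$. In (C.2), the row of mode $j$ is fixed and the other context rows are averaged.

Fix $j$, $y\ne y'$ and $k$. By independence and multilinearity, (C.2) is a polynomial condition on $\mathcal V_k$. It does not hold identically. Indeed, $\mathcal C_{(j)}$ has full row rank, so some fixed $x_{-j}$ has $v(y-y',x_{-j})\ne0$. Odd tensor powers are injective, so the corresponding point masses violate the condition.

Different degrees involve different factors of $\mathcal V$. For fixed $(j,y,y')$, the solutions therefore have codimension at least $2r+1$. The pair $(y,y')$ has at most $2r$ coordinates. We now use three facts about semialgebraic sets (Bochnak, Coste and Roy, 1998):

- a family with base of dimension $a$ and fibers of dimension at most $b$ has dimension at most $a+b$;
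- projection does not increase dimension;
- a set of less than full dimension lies in the zero set of a nonzero polynomial.

It follows that the moment tuples satisfying (C.2) lie in such a zero set. The same argument applies to (C.1), using the full row rank of $\mathcal C_{(1)}$. Let $P$ be the product of the resulting polynomials.

Suppose $P\ne0$, and take a stable splitting. If $\partial_pF\equiv0$ for some $p\ne0$, then $F(tp)\equiv0$, which gives (C.1). So Lemma C.1 applies, and $\operatorname{supp}\Lambda_1=\{\delta_x:x\in\operatorname{supp}\mu_1\}$.

Let $y,y'$ lie in the support of a posterior of a context mode $j$. Apply Lemma 3.2 to $S=\{j\}$ and average over the other context posteriors. We obtain

$$
\mathbb E\tanh\{\langle z,v(y,x_{-j})\rangle/2\}=\mathbb E\tanh\{\langle z,v(y',x_{-j})\rangle/2\}
$$

for all $z\in\operatorname{supp}\mu_1-\operatorname{supp}\mu_1$, and hence for all $z$. Comparing Taylor coefficients gives the equations in (C.2), so $y=y'$. All posteriors are point masses, and $\mathcal E(\mathcal S)=0$. ∎

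### C.2 Proof of Proposition 5.2

Here $v=(1,\chi)$, where $\chi=\prod_{j\ge2}\omega_j$ is a uniform sign. Theorem 5.1(3) applies with $g=(1,0)$. For $k\ge m-1$, it gives $\mathcal E_k=0$.

For $2\le k<m-1$, the proof of that theorem shows that every stable splitting reveals the model rows. Hence $\mathcal E_k\le\mathbb E\operatorname{Var}(f\mid x_0,x_1)$. Revealing only the model rows is stable, because $\chi$ remains uniform given any proper subset of the context signs. So equality holds, and this is the stated formula.

For ratings, use one slot per mode and let $\mathcal S$ consist of all proper subsets of the slots. Reveal $(g_a,|\xi_a|)$ for every model. Given the rows in any proper subset of the slots, an entry is uniform on $\{g_a-|\xi_a|,\ g_a+|\xi_a|\}$. Lemma A.1 and the knot count of Section A.3 therefore apply. The mean conditional variance of the target is $\mathbb E\xi^2=1$. ∎

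### C.3 Proof of Proposition 5.3

Draw independent rows $\tilde x_{j,i}\sim\mu_j$. In the modes of the XOR instance, define the true rows to be $\omega_{j,i}\tilde x_{j,i}$. In the other modes, use $\tilde x_{j,i}$. By symmetry this is the random instance. Write $\chi=\prod_{j\in K}\omega_{j,e_j}$.

For part 1, take an XOR sample with sign $Y$. Complete its context uniformly, and let the procedure select the models. The required mean vote is $\chi\tilde M_e$, where $\tilde M_e$ is computed from the known rows. Return $Y$ times an independent sign of mean $\tilde M_e/\beta$.

For part 2, the required mean is an odd function of the two signs $\chi\omega_{1,e_0}$ and $\chi\omega_{1,e_1}$. It therefore equals

$$
a_0\chi\omega_{1,e_0}+a_1\chi\omega_{1,e_1},
$$

with known coefficients that satisfy $a:=|a_0|+|a_1|=\max_\pm|a_0\pm a_1|\le\beta$.

Place the model index of an XOR sample in a uniform slot $s\in\{0,1\}$, and fill the remaining slots uniformly. Accept the battle with probability $|a_s|/a$, or $1/2$ if $a=0$. Return $Y$ times an independent sign of mean $\operatorname{sign}(a_s)\,a/\beta$. Each battle is accepted with overall probability $1/2$. The accepted battles are thus uniform, and their votes have the required mean. With probability tending to one, $3n$ samples give $n+1$ battles.

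In both parts, run the procedure and clip $\widehat M$ to $[-1,1]$. Simulate one more uniform battle $(e,Z)$, and declare the instance planted with probability $(1+Z\widehat M_e)/2$. For independent uniform signs, this probability is $1/2$. For a planted instance,

$$
2\,\mathbb EZ\widehat M_e\ge\mathbb E\|M\|_2^2-\mathbb E\|\widehat M-M\|_2^2\ge\delta-o(1).
$$

The advantage is at least $\delta/4-o(1)$. ∎

## Appendix D. Proof of Theorem 5.4

Give a third of the observations to each of the three steps below. Steps 2 and 3 use uniform battles, obtained by rejection sampling. Let $X_j$ be the matrix with rows $x_{j,i}$, and put $d^\star=\prod_{j\ge1}d_j$. Rotating the $X_j$ and the core leaves $T^\star$ and all our bounds unchanged. We measure errors after a suitable rotation.

To *standardize* a factor matrix, center it if $j=1$ and then multiply it by the inverse square root of its second-moment matrix. Suppose $Q$ is close to $I$ and a matrix is within a small distance $\delta$ of $X_jQ$ in every row. Its standardization is then within $C\delta$, in every row, of $X_jQ(Q^\top Q)^{-1/2}$. This is a rotation of $X_j$.

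**Step 1: average accuracy.** Run Algorithm 1 and clip its output to $[-\tanh B,\tanh B]$. Set

$$
\widehat T^0_{a,u}=\frac2{d_1}\sum_b\operatorname{artanh}\widehat M_{a,b,u}.
$$

Since $T^\star$ is centered and $\mathcal E(\mathcal S)=0$, we have $\|\widehat T^0-T^\star\|_2=o(1)$. The nonzero singular values of each unfolding of $T^\star/\sqrt{d^\star}$ are bounded below. By Wedin's theorem, the truncated higher-order singular value decomposition of $\widehat T^0$ gives factors $\widehat X_j$ and a core $\widehat{\mathcal C}$ with

$$
\|\widehat X_j-X_j\|_2=o(1),\qquad\widehat{\mathcal C}-\mathcal C^\star=o(1).
$$

Project the estimated rows onto the ball of radius $R$.

**Step 2: accuracy in every row.** For each mode $j$ and index $i$, take the battles with $e_j=i$. With high probability there are at least $cL^2$ of them for every $(j,i)$. Hold the core and the other slots at their Step 1 estimates. Minimize the squared prediction error of the votes over the row $y$ in slot $j$, using a grid of mesh $1/L$ in the ball.

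By Hoeffding's inequality, all the empirical losses are within $L^{-1/3}$ of their means, with high probability. Up to a term that does not depend on $y$, the mean loss is within $o(1)$ of

$$
\mathbb E\{M_e(y)-M_e\}^2\asymp|y-x_{j,i}|^2,
$$

uniformly in $i$ and $y$. Here $M_e(y)$ is the true mean vote with $y$ substituted in slot $j$. The equivalence follows from the normalization, the full row rank of the core, and the bounds on $\tanh'$ over a bounded interval.

Thus every refitted row has error $o(1)$. Standardize the factors. The error

$$
\delta=\max_{j,i}|\hat x_{j,i}-x_{j,i}|+\|\widehat{\mathcal C}-\mathcal C^\star\|_F
$$

is now $o(1)$.

**Step 3: quadratic refinement.** We combine the whitened score of Li, Simchi-Levi and Sun (2026a) with a power iteration, as used for tensor completion by Ma and Xia (2024). Let $\widehat T$ be the current fitted tensor, and put $\tau(\eta)=\tanh(\eta/2)$. Let $E_\ell$ be the signed design tensor, so that $\langle T,E_\ell\rangle$ is the score difference in battle $\ell$. From a fresh batch of size $n''\asymp n/\log\log n$, form

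$$
\widetilde T=\widehat T+\frac{d^\star}{2n''}\sum_\ell
\frac{Z_\ell-\tau(\langle\widehat T,E_\ell\rangle)}{\tau'(\langle\widehat T,E_\ell\rangle)}\,E_\ell .
$$

For a centered tensor $H$, we have $\mathbb E\{\langle H,E_\ell\rangle E_\ell\}=2H/d^\star$. Each entry of $E_\ell$ is nonzero with probability at most $2/d^\star$. A Taylor expansion of $\tau$ therefore gives

$$
\|\mathbb E\widetilde T-T^\star\|_\infty\le C\delta^2 .
$$

Contract $\widetilde T$ with $\widehat X_l^\top/d_l$ in every mode $l\ne j$, and let $B_j$ be the mode-$j$ unfolding of the result. The random part of an entry of $B_j$ is an average of terms that are bounded by $Cd_j$ and are nonzero with probability at most $2/d_j$. By Bernstein's inequality, with high probability,

$$
B_j=X_j\{\mathcal C^\star_{(j)}+O(\delta)\}+O(\delta'),
\qquad
\delta'=\delta^2+\sqrt{\bar dL/n''},
$$

where the last error is entrywise. Multiplying by the pseudoinverse of $\widehat{\mathcal C}_{(j)}$ gives

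$$
B_j\widehat{\mathcal C}_{(j)}^{\,+}=X_j\{I+O(\delta)\}+O(\delta').
$$

Standardize this matrix to obtain the new factor. After rotation, its error in every row is $O(\delta')$.

Form another copy of $\widetilde T$ from an independent batch, and contract it with all the new factors to obtain the new core. Its random part is an average of bounded terms, so its error is also $O(\delta')$.

One round thus replaces $\delta$ by at most $C\{\delta^2+\sqrt{\bar dL/n''}\}$. Both the initial $\delta$ and $\bar dL/n''$ tend to zero. After $\lceil\log_2\log n\rceil$ rounds,

$$
\delta\le C\sqrt{\bar dL/n''}\le C\sqrt{\bar dL^2/n},\qquad \delta=o(1).
$$

The entrywise bound for $\widehat T$ follows by multilinearity. The projector bound follows from $\widehat P_j=\widehat X_j\widehat X_j^\top/d_j$.

It remains to check the other parts of the cited assumption. The entrywise projector bound implies an operator-norm error $O(\delta)$ and a maximum row-norm error $O(\delta/\sqrt{d_j})$. Since $\delta=o(1)$, the largest squared row norm of each factor at most doubles. Finally, the Cauchy–Schwarz inequality bounds each absolute row sum of $\widehat P_j$ by $\max_i|\hat x_{j,i}|$. Multiplying these bounds over the modes gives the required stability of the multilinear projector. ∎
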